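# Minimal Fuzzy Models in MV-Datalog: A Short Proof of the Linear Programming Characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** MV-Datalog evaluates Datalog rules in Łukasiewicz logic, so that facts can carry degrees of truth. For a finite safe program and a finite database, Lanzinger, Sferrazza and Gottlob characterised the minimal $K$-fuzzy model by a linear program built from the oblivious chase. We give a short, self-contained proof of this theorem for every $K\in(0,1]$. The proof compares an optimal solution with an arbitrary model through their pointwise minimum. It uses no derivation trees, no analysis of tight rules and no prior construction of a minimal model. The existence of minimal models for satisfiable instances becomes a corollary. We make one necessary correction to the original definitions: database facts that occur in no ground rule of the chase must keep their given truth degrees.

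## 1 Introduction

The meaning of a Datalog program is its least model, and query answering amounts to inspecting that model. It is desirable to keep this picture when the input comes with confidence scores, as the output of a classifier does.

MV-Datalog, due to Lanzinger, Sferrazza and Gottlob (2022), achieves this with Łukasiewicz logic. Facts take degrees in $[0,1]$, and every rule must hold to degree at least $K$. For example, if $K=1$ and the two premises of a rule have degrees $0.9$ and $0.6$, then its conclusion must have degree at least $0.5$.

Their main theorem says how to find the least degrees that meet all such requirements. One grounds the program by the oblivious chase, reads each ground rule as a linear inequality, and minimises the sum of the degrees. The substance of the theorem is that minimising this one sum minimises every degree at once. We show that this follows from taking the minimum of two vectors.

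**Related Work.** The original proof of the characterisation (Lanzinger et al. 2022, Theorem 4; numbering follows the arXiv version) rests on four auxiliary results:

- Theorem 1 constructs the minimal model as the infimum of all models.
- Lemma 3 bounds its support by means of derivation trees.
- Lemma 5 translates between models and feasible solutions.
- Lemma 6 uses a perturbation argument to find a tight rule entering a given set of atoms.

Lanzinger et al. (2024) later treated arbitrary t-norms. They again obtain least models as infima, and compute them by a fuzzy chase.

Optimisation has long been used to compute models. Bell et al. (1992) apply linear programming to deductive databases, and Blondeel et al. (2014) apply it to propositional fuzzy answer set programs under Łukasiewicz semantics. Alves de Lima et al. (2026, Lemmas 2 and 3) give a recent account of the two-valued analogue of the characterisation. They justify the grounding by comparing fixed-point iterations, and derive optimality from the least-model theorem.

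The tool we use is classical. Closure under pointwise minimum is the many-valued form of the model intersection property of Horn clauses (van Emden and Kowalski 1976), and it is the two-model case of the infimum argument mentioned above. Its use to identify an optimum with a least element is standard in the theory of polyhedra with least elements (see Cottle and Veinott 1972). Jeavons and Cooper (1995) study the order-dual property for general constraints. We claim no novelty for this principle. Our contribution is the observation that it makes three of the four auxiliary results unnecessary.

**Contributions.** For finite safe programs, finite databases and all $K\in(0,1]$, we obtain the following.

- We prove both directions of the characterisation from the definitions. From the original proof we keep only the translation between models and feasible solutions, which we reprove in a few lines. The linear program is unchanged, and the assignment induced by a solution receives the correction explained in Example 1.
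- We recover the existence and uniqueness of the minimal model of a satisfiable instance, and the bound on its support, as consequences.
- We note that the same proof covers arbitrary t-norms in rule bodies and any strictly increasing objective, although the optimisation problem need no longer be linear.

**Structure.** Section 2 fixes the definitions. Section 3 contains the whole proof of the main theorem, followed by its consequences, and Section 4 concludes. The two supplementary results are proved in Appendix A.

## 2 Preliminaries

We follow the definitions of Lanzinger et al. (2022), over a relational signature and a countable domain of constants.

**MV-Datalog.** A *rule* has the form
$$B_1\odot\dots\odot B_\ell\to H,$$
where the *body atoms* $B_1,\dots,B_\ell$ and the *head* $H$ are relational atoms, not necessarily distinct. It is *safe* if each variable of $H$ appears in the body. A *program* $\Pi$ is a finite set of safe rules. Its *ground rules* arise by substituting constants for the variables of a rule in all possible ways.

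A *database* is a map $\tau\colon D_\tau\to(0,1]$ on a finite set $D_\tau$ of ground atoms. The pair $(\Pi,\tau)$ is an *MV-instance*.

**Oblivious Chase.** The oblivious chase disregards degrees and starts from the set $D_\tau$. Whenever all body atoms of a ground rule not yet applied are present, it applies that rule by adding its head, even if the head is already present. It stops when no such rule remains.

Let $\Gamma$ be the set of applied ground rules, and let $\mathcal G$ be the set of atoms occurring in them. Both are finite because $\Pi$ is finite and safe. We use these two assumptions for nothing else. The chase ends with the set of atoms $D_\tau\cup\mathcal G$, so its stopping condition says that
$$\text{every ground rule outside }\Gamma\text{ has a body atom outside }D_\tau\cup\mathcal G. \tag{1}$$

**Łukasiewicz Logic.** A *truth assignment* $\nu$ maps all ground atoms to $[0,1]$. It extends to ground rules through the operations
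$$a\odot b=\max\{0,a+b-1\},\qquad a\to b=\min\{1,1-a+b\}.$$

Fix $K\in(0,1]$. A *$K$-fuzzy model* of $(\Pi,\tau)$, or *model* for short, is a truth assignment $\nu$ that equals $\tau$ on $D_\tau$ and has $\nu(\gamma)\ge K$ for every ground rule $\gamma$. The instance is *$K$-satisfiable* if it has a model. Assignments and vectors are ordered pointwise, and a model $\mu$ is *minimal* if $\mu\le\nu$ for every model $\nu$. Thus "minimal" means least.

For a ground rule $\gamma=B_1\odot\dots\odot B_\ell\to H$, put
$$\operatorname{Eval}_\gamma(\nu)=\nu(H)+\sum_{k=1}^{\ell}\bigl(1-\nu(B_k)\bigr).$$
If $s$ denotes the sum over $k$, the body has degree $1-\min\{1,s\}$. Hence
$$\nu(\gamma)=\min\bigl\{1,\ \min\{1,s\}+\nu(H)\bigr\}=\min\{1,\operatorname{Eval}_\gamma(\nu)\}.$$
Since $K\le1$, it follows that
$$\nu(\gamma)\ge K\iff \operatorname{Eval}_\gamma(\nu)\ge K. \tag{2}$$

## 3 Optimal Solutions and Minimal Fuzzy Models

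In this section we state the linear program, prove the characterisation, and then examine what the proof uses.

### 3.1 The Linear Program

For $\gamma\in\Gamma$, the expression $\operatorname{Eval}_\gamma$ involves only atoms of $\mathcal G$, so it can be evaluated on any vector $\mathbf x\in\mathbb R^{\mathcal G}$. The linear program $\mathit{Opt}^K_{\Pi,\tau}$ is
$$
\begin{array}{lll}
\text{minimise} & \sum_{G\in\mathcal G}\mathbf x(G) & \\[2pt]
\text{subject to} & \operatorname{Eval}_\gamma(\mathbf x)\ge K & \text{for }\gamma\in\Gamma,\\
& \mathbf x(G)=\tau(G) & \text{for }G\in\mathcal G\cap D_\tau,\\
& 0\le \mathbf x(G)\le 1 & \text{for }G\in\mathcal G.
\end{array}
$$

**Definition 1 (Induced Assignment).** For $\mathbf x\in\mathbb R^{\mathcal G}$, let
$$
\nu_{\mathbf x}(G)=
\begin{cases}
\mathbf x(G) & \text{if } G\in\mathcal G,\\
\tau(G) & \text{if } G\in D_\tau\setminus\mathcal G,\\
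0 & \text{otherwise.}
\end{cases}
$$

The arXiv version of Lanzinger et al. (2022) sets $\nu_{\mathbf x}$ to $0$ everywhere outside $\mathcal G$. The two definitions agree when $D_\tau\subseteq\mathcal G$. In all other cases extension by zero never gives a model, so the middle line is forced.

**Example 1.** Let $\Pi=\{P(u)\to Q(u)\}$, and let $\tau$ give degree $1$ to $P(a)$ and $R(a)$. Then $\mathcal G=\{P(a),Q(a)\}$, and the optimal solution gives these atoms the degrees $1$ and $K$. Extension by zero would give $R(a)$ degree $0$, contrary to $\tau$.

### 3.2 Proving the Characterisation

**Theorem 1** (Lanzinger et al. 2022, Theorem 4). *Let $\Pi$ be a finite safe program, $\tau$ a database and $K\in(0,1]$. A vector $\mathbf x\in\mathbb R^{\mathcal G}$ is optimal for $\mathit{Opt}^K_{\Pi,\tau}$ if and only if the assignment $\nu_{\mathbf x}$ of Definition 1 is a minimal $K$-fuzzy model of $(\Pi,\tau)$.*

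We first record how to pass between models and feasible vectors. This is the content of Lemma 5 of the original paper.

**Lemma 2.** *The restriction of a model to $\mathcal G$ is feasible. Conversely, if $\mathbf x$ is feasible, then $\nu_{\mathbf x}$ is a model.*

*Proof.* By (2), each constraint of the linear program is one of the conditions on a model. This gives the first claim.

If $\mathbf x$ is feasible, then $\nu_{\mathbf x}$ has values in $[0,1]$, equals $\tau$ on $D_\tau$, and satisfies $\operatorname{Eval}_\gamma(\nu_{\mathbf x})\ge K$ for $\gamma\in\Gamma$. By (1), any other ground rule $\gamma$ has a body atom $B$ with $\nu_{\mathbf x}(B)=0$. All terms of $\operatorname{Eval}_\gamma(\nu_{\mathbf x})$ are non-negative, so
$$\operatorname{Eval}_\gamma(\nu_{\mathbf x})\ge 1-\nu_{\mathbf x}(B)=1\ge K.$$
By (2), $\nu_{\mathbf x}$ is a model. ∎

*Proof of Theorem 1.* Suppose that $\nu_{\mathbf x}$ is a minimal model. By Lemma 2, its restriction $\mathbf x$ is feasible, and every feasible $\mathbf y$ induces a model $\nu_{\mathbf y}$. Then $\nu_{\mathbf x}\le\nu_{\mathbf y}$, so $\mathbf x\le\mathbf y$. Hence $\mathbf x$ is optimal.

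Conversely, suppose that $\mathbf x$ is optimal. By Lemma 2, $\nu_{\mathbf x}$ is a model. Let $\nu$ be any model, and let $\mathbf y$ be its restriction to $\mathcal G$, which is feasible. We claim that the pointwise minimum $\mathbf z=\min\{\mathbf x,\mathbf y\}$ is also feasible.

It meets the bounds and the database constraints because both $\mathbf x$ and $\mathbf y$ do. Given $\gamma\in\Gamma$ with head $H$, choose $\mathbf w\in\{\mathbf x,\mathbf y\}$ with $\mathbf z(H)=\mathbf w(H)$. Since $\mathbf z\le\mathbf w$ on the body atoms,
$$\operatorname{Eval}_\gamma(\mathbf z)\ge\operatorname{Eval}_\gamma(\mathbf w)\ge K.$$
This proves the claim.

Now $\mathbf z\le\mathbf x$, and by optimality the sum of $\mathbf z$ is at least that of $\mathbf x$. Thus $\mathbf z=\mathbf x$, which says that $\nu_{\mathbf x}\le\nu$ on $\mathcal G$. Outside $\mathcal G$, the value $\nu_{\mathbf x}(G)$ is either $\tau(G)=\nu(G)$ or $0$. Therefore $\nu_{\mathbf x}\le\nu$. ∎

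Two results on which the original proof depends, its Theorem 1 and Lemma 3, now follow from the characterisation.

**Corollary 3.** *Let $\Pi$ be a finite safe program, $\tau$ a database and $K\in(0,1]$. If $(\Pi,\tau)$ is $K$-satisfiable, it has exactly one minimal $K$-fuzzy model. Every atom of positive degree in that model is a classical consequence of $D_\tau$ and $\Pi$, with $\odot$ read as conjunction.*

### 3.3 What the Proof Uses

The original proof starts from the minimal model and studies its structure. So does the two-valued argument cited in the introduction. Any argument in that order must first produce the minimal model, as an infimum over all models or as a fixed point.

Here the optimal solution is itself the candidate, and it is compared with one model at a time. The comparison needs no limit and no induction over derivations, so recursion in the program requires no separate treatment. The chase enters only through its stopping condition (1).

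Linearity is not needed either. Recall that a *t-norm* is an associative, commutative and monotone operation on $[0,1]$ with unit $1$. Call $f\colon[0,1]^{\mathcal G}\to\mathbb R$ *strictly increasing* if $f(\mathbf z)<f(\mathbf x)$ whenever $\mathbf z\le\mathbf x$ and $\mathbf z\ne\mathbf x$.

**Proposition 4.** *In the setting of Theorem 1, let each rule evaluate its body by a t-norm of its own, keeping the Łukasiewicz implication. In $\mathit{Opt}^K_{\Pi,\tau}$, replace the rule constraints by $\nu_{\mathbf x}(\gamma)\ge K$ for $\gamma\in\Gamma$, and the objective by any strictly increasing $f$. Then $\mathbf x\in[0,1]^{\mathcal G}$ is optimal if and only if $\nu_{\mathbf x}$ is a minimal $K$-fuzzy model.*

The proof does need each head to be a single atom.

**Example 2.** Allow the Łukasiewicz disjunction $a\oplus b=\min\{1,a+b\}$ in heads, and consider $A\to B\oplus C$ with $\tau(A)=1$ and $K=1$. The degrees $(1,0)$ and $(0,1)$ for $(B,C)$ both minimise the sum. Their minimum $(0,0)$ violates the rule, and there is no least model.

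## 4 Conclusion & Outlook

The linear programming characterisation for MV-Datalog follows from two facts. A ground rule omitted by the chase has a body atom of degree zero in every induced assignment, and the minimum of two feasible vectors is feasible.

The second fact fails when several atoms contribute to a head, as in Example 2. This happens under the strong existential quantifier of MV-Datalog$^\pm$ (Lanzinger et al. 2022), which we have not treated. It would be useful to find syntactic conditions on existential rules under which closure under minima survives.

## Appendix A Proof Details

*Proof of Corollary 3.* By Lemma 2 the feasible set is non-empty. It is a closed subset of the finite-dimensional cube $[0,1]^{\mathcal G}$, so the continuous objective attains its minimum at some $\mathbf x$. By Theorem 1, $\nu_{\mathbf x}$ is a minimal model. Any two minimal models lie below each other and are therefore equal.

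Finally, $\nu_{\mathbf x}$ vanishes outside $D_\tau\cup\mathcal G$. Every atom of that set belongs to the database or was derived from it by classical rule applications in the chase. ∎

*Proof of Proposition 4.* The first claim of Lemma 2 holds by the definition of the new constraints. The rest of the proofs of Lemma 2 and Theorem 1 uses only two properties of a ground rule:

1. It has degree at least $K$ if one of its body atoms has degree $0$.
2. If it has degree at least $K$, this remains true when the degrees of its atoms are lowered while that of its head stays fixed.

Every t-norm $T$ satisfies $T(0,a)\le T(0,1)=0$. A body containing an atom of degree $0$ therefore has degree $0$, and the rule has degree $1$. This gives the first property. The second holds because t-norms are monotone and $a\to b$ is non-increasing in $a$.

The objective is used in two places. We need that $\mathbf x\le\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$, and that $\mathbf z\le\mathbf x$ together with $f(\mathbf z)\ge f(\mathbf x)$ implies $\mathbf z=\mathbf x$. Both hold because $f$ is strictly increasing. ∎
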